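# Evaluating Re-identification Risks from Genuine and Impostor Scores Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability of personal data is often reported through two pooled distributions, one of genuine scores and one of impostor scores. Murakami and Takahashi use them to evaluate the PSE (Personal Identification System Entropy), the mutual information between a user and her score vector. We ask what the two distributions imply about re-identification among $n$ users when the scores are not assumed independent. We find the largest possible identification rate exactly and the smallest to within $1/(4n)$. We also find the largest possible PSE, and the smallest up to an explicit error that vanishes when no genuine score is more typical of impostors. The least identifiable system is local hashing with a random number of buckets. A randomized attack that knows only the two distributions achieves our lower bound in every system, whereas the usual best score rule can do exponentially worse. Finally, we determine the limit of the PSE as $n\to\infty$. The KL divergence between the two distributions bounds this limit from below, and the gap can be arbitrarily large.

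**Keywords.** Bayes error, DET curve, local hashing, re-identification, score distributions

## 1 Introduction

An adversary who wants to link a location trace, a rating history, or a face image to its owner compares it with auxiliary information about each of $n$ users. This produces one *genuine* score and $n-1$ *impostor* scores. Evaluations usually pool these scores into a genuine distribution $f_G$ and an impostor distribution $f_I$. The DET (Detection Error Tradeoff) curve, which plots the FAR (False Acceptance Rate) against the FRR (False Rejection Rate), is a function of this pair.

Murakami and Takahashi [1] measure the re-identification risk by the PSE $I(U;\mathbf S)$, where $U$ is the user and $\mathbf S$ is the score vector. They evaluate it through the relation
$$I(U;\mathbf S)\to D(f_G\|f_I)\qquad(n\to\infty),\tag{1}$$
quoted from [2], and use it with DET curves to compare location traces with biometric data.

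Relation (1) holds for independent scores. However, all $n$ scores are computed from the same datum. A check-in at a central station matches many users, while a check-in at a private house matches almost nobody. Pooling discards this dependence, which raises the following question: *which identification rates and which values of the PSE are compatible with a given pair $(f_G,f_I)$?*

**Our Contributions.** Let $\lambda_G$ be the ratio $f_I/f_G$ evaluated at a random genuine score. For users drawn independently from a population, we prove the following.

**1) The Smallest Identification Rate.** One attack, depending only on $(f_G,f_I,n)$, identifies the user in every system with probability at least
$$\mathbb E\left[\frac{1-(1-\lambda_G)_+^{\,n}}{n\lambda_G}\right].\tag{2}$$
For every pair $(f_G,f_I)$, there is a system in which no attack exceeds (2) by more than $1/(4n)$. We extend this to lists of $k\le n/2$ candidates. For an adversary who also sees the data behind the scores, we find the minimum exactly.

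**2) The Smallest PSE.** We prove a corresponding lower bound on the PSE, and on the $\alpha$-mutual information of every order $\alpha>1$. When $\lambda_G\le1$, the minimum PSE is exactly $\ln n-\mathbb E\ln(1+\mathrm{Bin}(n-1,\lambda_G))$. The main tool is a Kraft-type inequality for a race between the candidates.

**3) The Largest Risk and the Limit of the PSE.** We determine the upper ends of both ranges and the true limit in (1). Relation (1) can fail by an arbitrary amount, even for the likelihood scores used in [1].

**4) The Best Score Rule.** For continuous scores with a monotone likelihood ratio, the worst-case rate of choosing the highest score is $\mathbb E(1-\lambda_G)_+^{n-1}$. Its integrand decays like $e^{-n\lambda_G}$, while that of (2) decays like $1/(n\lambda_G)$.

**Remark.** If $\eta=\Pr(\lambda_G>1)$ is positive, we determine the smallest PSE only up to $\eta\ln(1/\eta)$. The number $\eta$ is at most FAR + FRR at any threshold.

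**Basic Notations.** Information is measured in nats unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $a\wedge b=\min\{a,b\}$. $\mathrm{Bin}(m,z)$ is a binomial random variable, and $D(\cdot\|\cdot)$ is the KL divergence. All spaces are standard Borel, and $n\ge2$.

## 2 Related Work

Section 2.1 covers work on score distributions. Section 2.2 covers the coding bounds and sampling methods closest to our arguments.

### 2.1 Verification and Identification

**Independent Scores.** The standard conversion of $(f_G,f_I)$ into identification rates treats the scores as independent [3, 4]. As quoted in [1, Theorem 1], relation (1) carries no such hypothesis. Section 4.4 shows exactly when it holds.

**Dependent Scores.** Score distributions are known to vary between users [5]. DeCann and Ross [6, 7] showed empirically that one verification curve can accompany very different identification curves, without determining the possible range. Bonferroni bounds for dependent false matches at a fixed threshold appear in [8]. Zheng *et al.* [9] and Carey *et al.* [10] give exact expressions for identification accuracy, but these require more than the pooled distributions.

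### 2.2 Decoding and Sampling

**One-Shot Coding.** Identification resembles decoding a random code. The dependence testing bound [11] uses only a threshold and a union bound, so it applies here and gives the rate
$$\mathbb E\left(1-\tfrac{n-1}{2}\lambda_G\right)_+.\tag{3}$$
The expression inside (3) is the tangent at zero to the convex integrand of (2). Hence (2) is always at least (3).

The stochastic decoder of Yassaee *et al.* [12] achieves $\mathbb E[1/(1+(n-1)\lambda_G)]$, and Li and Anantharam [13] obtain related bounds from exponential races. These analyses use a likelihood ratio that is normalized separately for each observation, which a pooled ratio need not be. The integrand of (2) is also strictly larger for $0<\lambda_G<1$. The integrand itself is familiar from the forensic island problem [14] and from the rounding theorem of Barman and Fawzi [15].

**Sampling and Hashing.** Our attack uses the ranking of sequential Poisson sampling [16], also called priority sampling [17]. Our extremal system is a variant of local hashing [18]. To our knowledge, the choice of weights, the resulting minimax property, and the entropy inequality in Lemma 3 are new.

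## 3 Systems with Given Score Distributions

Section 3.1 fixes the model. Section 3.2 introduces the extremal system and the attack, and Section 3.3 proves their basic properties.

### 3.1 Identification Framework

We use the framework of [1], with users drawn from a population. A *system* consists of a joint law of auxiliary information $R$ and (possibly obfuscated) data $Y$, together with a real-valued matching algorithm $\mathcal F$. The users have independent copies $(R_1,Y_1),\dots,(R_n,Y_n)$. The user $U$ is uniform on $[n]$ and independent of these copies. We set
$$Y=Y_U,\qquad S_i=\mathcal F(Y,R_i),\qquad \mathbf S=(S_1,\dots,S_n),\qquad G=S_U.$$

Let $R'$ be a fresh copy of $R$, and let $S'=\mathcal F(Y,R')$. Then $f_G$ is the law of $G$, and $f_I$ is the law of $S'$. Let $\Theta$ be the conditional law of $S'$ given $Y$. Given $(U,Y,R_U)$, the $n-1$ impostor scores are independent with law $\Theta$. The average of $\Theta$ is $f_I$, but $\Theta$ may depend on $G$ in any way.

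**Local False Acceptance Rate.** Write $f_I=\lambda f_G+f_\perp$, where $f_\perp$ is singular with respect to $f_G$. Put $\lambda=\infty$ on an $f_G$-null set carrying $f_\perp$. Define
$$\lambda_G=\lambda(G),\qquad \eta=\Pr(\lambda_G>1).$$
Then $\mathbb E\lambda_G\le1$. For smooth distributions, $\lambda$ is the slope $-d\mathrm{FAR}/d\mathrm{FRR}$ of the DET curve on linear axes.

The measure $\mu=(\lambda\wedge1)f_G$ lies below both $f_G$ and $f_I$. Its total mass $|\mu|$ therefore satisfies $\eta\le|\mu|\le\mathrm{FAR}+\mathrm{FRR}$ at every threshold.

**Risk Measures.** The *rank-$k$ identification rate* $\gamma_k$ is the largest probability that a list of $k$ users computed from $\mathbf S$ contains $U$. The Bayes error probability of [1] is $1-\gamma_1$.

### 3.2 The Hashing System and the Race

**Definition 1 (Hashing system).** Let $G\sim f_G$, and let $\xi\in[0,1]$ satisfy $\mathbb E[\xi\mid G]=\lambda_G\wedge1$. Unless stated otherwise, $\xi=\lambda_G\wedge1$. Independently draw $Z\sim(f_I-\mu)/(1-|\mu|)$, with $Z$ arbitrary if $|\mu|=1$. Independently draw $R$ uniformly from a circle of length one. Let $J$ be a uniformly placed arc of length $\xi$ containing $R$. The data are $Y=(G,Z,J)$, and
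$$\mathcal F(Y,r)=\begin{cases}G&(r\in J)\\ Z&(r\notin J).\end{cases}$$

The arc acts as a hash bucket, with $1/\xi$ in the role of the number of buckets.

**Proposition 1 (Hashing system).** *The hashing system has score distributions $f_G$ and $f_I$. Given $(Y,R_1,\dots,R_n)$, the user $U$ is uniform on $\{i:R_i\in J\}$. Given $\xi$, this set has size $1+\mathrm{Bin}(n-1,\xi)$.*

*Proof.* An impostor falls in $J$ with probability $\xi$, so the impostor law is $\mu+(f_I-\mu)=f_I$. Given $Y$, the point $R_U$ is uniform on $J$. For $\xi>0$, the likelihood of $U=i$ is thus proportional to $\mathbf 1[R_i\in J]$. For $\xi=0$, the set is almost surely $\{U\}$. ∎

**Definition 2 (Race).** Given weights $w_1,\dots,w_n\ge0$, draw independent uniform variables $V_i\in(0,1)$. User $i$ arrives at time $V_i/w_i$, which is infinite if $w_i=0$. The race lists the first $k$ users to arrive.

We will use weights $w_i=w(S_i)$ for a single function $w$.

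### 3.3 Basic Properties

For $z\ge0$ and $1\le k\le n/2$, define
$$A_k(z)=\int_0^1\Pr\big(\mathrm{Bin}(n-1,uz\wedge1)\le k-1\big)\,du,$$
$$L(z)=\int_0^\infty e^{-t}\Big[1-\big(1-z(1-e^{-t})\big)_+^{n-1}\Big]\frac{dt}{t}.$$
Let $\check A_k$ be the greatest convex minorant of $A_k$ on $[0,\infty)$. The function
$$A_1(z)=\int_0^1(1-uz)_+^{n-1}\,du=\frac{1-(1-z)_+^n}{nz},\qquad A_1(0)=1,$$
is already convex. It is the integrand of (2).

**Lemma 1 (The functions $A_k$ and $L$).**

1. *For $z\le1$ and $B=\mathrm{Bin}(n-1,z)$, we have $A_k(z)=\mathbb E[1\wedge\frac{k}{1+B}]$ and $L(z)=\mathbb E\ln(1+B)$.*
2. *For $z\ge1$, we have $\check A_k(z)=A_k(z)=k/(nz)$ and $L(z)\le\ln(nz)$.*
3. *On $[0,1]$, $\check A_k$ is the greatest convex minorant of the restriction of $A_k$ to $[0,1]$.*
4. *Both $\check A_k$ and $-L$ are convex and strictly decreasing, with finite right derivative at $0$.*

The proof is in Appendix A. The next lemma chooses the weights so that the unknown dependence between $G$ and $\Theta$ cancels.

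**Lemma 2 (Choice of weights).** *Let $\Phi:[0,\infty)\to\mathbb R$ be convex and strictly decreasing, with right derivative $\Phi'$ finite at $0$. Put $w(s)=-\Phi'(\lambda(s))$, with $w(s)=0$ if $\lambda(s)=\infty$. Let $M\ge0$ have any joint law with $G$, subject to $\mathbb EM=\int w\,df_I$. Then*
$$\mathbb E\,\Phi\big(M/w(G)\big)\ge\mathbb E\,\Phi(\lambda_G).$$

*Proof.* The function $w$ is bounded, and $w(G)>0$ almost surely. The supporting line at $\lambda_G$ gives
$$\Phi\big(M/w(G)\big)\ge\Phi(\lambda_G)-M+w(G)\lambda_G.$$
Since $w$ vanishes on the set carrying $f_\perp$, we have $\mathbb E[w(G)\lambda_G]=\int w\,df_I=\mathbb EM$. ∎

Bounding the PSE requires code lengths for the candidates. The race provides them through its cumulative hazards.

**Lemma 3 (Kraft inequality for the race).** *Let $w_1,\dots,w_n\ge0$, not all zero. For each $i$ with $w_i>0$, put*
$$P_i(t)=e^{-t}\prod_{j\ne i}\Big(1-\frac{w_j}{w_i}(1-e^{-t})\Big)_+,\qquad c_i=\int_0^\infty\big(e^{-t}-P_i(t)\big)\frac{dt}{t}.$$
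*Then, summing over these $i$,*
$$\sum_i e^{-c_i}\le1.\tag{4}$$
*Moreover, for $0<\rho\le1$,*
$$\sum_i\Big(\frac1{\Gamma(\rho)}\int_0^\infty t^{\rho-1}P_i(t)\,dt\Big)^{1/\rho}\le1.\tag{5}$$

*Proof.* Let $\tau$ be the first arrival time, so that $0<\tau<1/\max_jw_j$. Define
$$E_i=-\ln(1-w_i\tau),\qquad W=\sum_iE_i.$$
The survival function of $\tau$ is $s\mapsto\prod_j(1-w_js)_+$. It is continuous and takes the value $e^{-W}$ at $\tau$. Hence $e^{-W}$ is uniform, and $\Pr(W>t)=e^{-t}$. Also,
$$\Pr(E_i>t)=\Pr\big(\tau>(1-e^{-t})/w_i\big)=P_i(t).$$
Since $E_i\le W$,
$$c_i=\int_0^\infty\Pr(E_i\le t<W)\,\frac{dt}{t}=\mathbb E\ln\frac{W}{E_i}.$$
Jensen's inequality gives $e^{-c_i}\le\mathbb E[E_i/W]$. These expectations sum to one, which proves (4).

In (5), the expression in parentheses is $\mathbb E[E_i^\rho]/\mathbb E[W^\rho]$. This equals $\tilde{\mathbb E}[(E_i/W)^\rho]$, where $\tilde{\mathbb E}$ is expectation under the law reweighted by $W^\rho/\mathbb E[W^\rho]$. Its $1/\rho$-th power is at most $\tilde{\mathbb E}[E_i/W]$, and summing proves (5). ∎

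If $m$ weights are equal and the rest are zero, then $c_i=\ln m$. Thus these code lengths are optimal within a hash bucket.

## 4 Theoretical Analysis

Fix an arbitrary pair $(f_G,f_I)$. Every system below has these score distributions. Sections 4.1 and 4.2 treat the smallest risks, Section 4.3 the largest, and Section 4.4 the limit of the PSE. Section 4.5 considers two variations of the setting, and Section 4.6 discusses consequences. Appendix B contains the proofs.

### 4.1 The Smallest Identification Rate

**Theorem 1 (Smallest identification rate).** *Let $1\le k\le n/2$.*

1. *In every system, the race with weights $w(s)=-\check A_k'(\lambda(s))$ lists $U$ with probability at least $\mathbb E\check A_k(\lambda_G)$.*
2. *There is a hashing system in which no list of $k$ users, even one computed from $(Y,R_1,\dots,R_n)$, contains $U$ with probability above*
$$\mathbb E\check A_k(\lambda_G\wedge1)\le\mathbb E\check A_k(\lambda_G)+\frac kn\min\{\eta,\tfrac14\}.$$

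Thus the race is minimax up to a quarter of the success probability of a blind guess, and exactly minimax when $\eta=0$.

For $k=1$ and $n\lambda\gg1$, the weight is close to $1/(n\lambda^2)$. In this range, the attack weights each candidate by the *square* of the pooled likelihood ratio.

The error term disappears for an adversary who is not restricted to the scores.

**Theorem 2 (Adversary with the underlying data).** *Over all systems, the minimum of the Bayes success probability for identifying $U$ from $(Y,R_1,\dots,R_n)$ is exactly $\mathbb EA_1(\lambda_G\wedge1)$. The same hashing system attains it for every $n$.*

### 4.2 The Smallest PSE

**Theorem 3 (Smallest PSE).** *Every system satisfies*
$$I(U;\mathbf S)\ge\ln n-\mathbb EL(\lambda_G).\tag{6}$$
*In the hashing system, the PSE exceeds the right side by at most $\eta\ln(1/\eta)$. In particular, if $\eta=0$, the minimum PSE is*
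$$\ln n-\mathbb E\ln\big(1+\mathrm{Bin}(n-1,\lambda_G)\big).$$

The conclusion of [1] proposes replacing the mutual information by Sibson's $\alpha$-mutual information $I_\alpha$ [19]. For uniform $U$ with posterior vector $\pi_{\mathbf S}$, it is
$$I_\alpha(U;\mathbf S)=\ln n+\frac1\rho\ln\mathbb E\|\pi_{\mathbf S}\|_\alpha,\qquad\rho=1-\frac1\alpha.$$

**Theorem 4 (Higher orders).** *For $1<\alpha\le\infty$, let*
$$K_\rho(z)=\frac1{\Gamma(\rho)}\int_0^\infty t^{\rho-1}e^{-t}\big(1-z(1-e^{-t})\big)_+^{n-1}dt.$$
*Every system satisfies $I_\alpha(U;\mathbf S)\ge\ln n+\rho^{-1}\ln\mathbb EK_\rho(\lambda_G)$. If $\eta=0$, the hashing system attains equality for all $\alpha$ and $n$ simultaneously.*

### 4.3 The Largest Risk

Define
$$\omega=\max_s\big(f_G(\{s\})+f_I(\{s\})-1\big)_+.$$
This is zero whenever one of the distributions has no atoms.

**Theorem 5 (Largest risk).** *For $n\ge3$,*
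$$\max\gamma_1=1-\Big(1-\frac1n\Big)\omega,\qquad\max I(U;\mathbf S)=(1-\omega)\ln n.$$
*For each of the two measures, the attainable values form an interval.*

With continuous scores, perfect identification is therefore compatible with every pair, including $f_G=f_I$.

### 4.4 The Limit of the PSE

**Theorem 6 (Limit of the PSE).** *In a fixed system, let $P$ be the law of $(\Theta,G)$ and $Q$ the law of $(\Theta,S')$. The PSE is nondecreasing in $n$, and*
$$\lim_{n\to\infty}I(U;\mathbf S)=D(P\|Q)\ge D(f_G\|f_I).$$
*If $D(f_G\|f_I)<\infty$, equality holds if and only if the conditional laws of $\Theta$ given $G=s$ and given $S'=s$ agree for $f_G$-almost every $s$.*

For independent scores, $\Theta$ is constant and we recover (1).

**Example.** Suppose that each user has a fixed value drawn from a distribution $p$ on a finite set. She releases it without obfuscation, and the adversary knows every user's value. The likelihood score is $S_i=\mathbf 1[Y=R_i]$, and $\Theta$ is Bernoulli with parameter $p(Y)$. Therefore
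$$D(f_G\|f_I)=-\ln\sum_xp(x)^2,\qquad\lim_{n\to\infty}I(U;\mathbf S)=-\sum_xp(x)\ln p(x).$$
Let one value have probability $1/2$, and let $m$ others share the rest equally. The first quantity is below $2$ bits, while the second is $1+\frac12\log_2m$ bits.

### 4.5 The Best Score Rule and Fixed User Sets

The attack evaluated in [1] chooses the user with the highest score.

**Proposition 2 (Best score rule).** *Suppose that $f_G$ has no atoms and $\lambda$ is nonincreasing. The infimum over systems of the success probability of the best score rule is $\mathbb E(1-\lambda_G)_+^{n-1}$.*

For example, take $\lambda_G=10^{-3}$ and $n=10^4$. The best score rule can succeed with probability below $5\times10^{-5}$, while the race always succeeds with probability above $0.099$.

So far the users were sampled from a population. For a fixed user set, $(U,\mathbf S)$ can have any joint law. Similar formulas hold with the binomial variable replaced by its mean.

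**Proposition 3 (Fixed user set).** *Let $U$ be uniform, let $S_U\sim f_G$, and let the score of a uniformly chosen other user have law $f_I$. With no further assumption,*
$$\gamma_1\ge a:=\mathbb E\frac1{1+(n-1)\lambda_G},\qquad I(U;\mathbf S)\ge b:=\ln n-\mathbb E\ln\big(1+(n-1)\lambda_G\big).$$
*Some such law satisfies $\gamma_1\le\frac98(a+\frac1{4n})$ and $I(U;\mathbf S)\le b+0.06+\eta\ln(1/\eta)$. Both lower bounds are attained if $(n-1)\lambda_G\in\{0,\dots,n-1\}$ almost surely.*

### 4.6 Implications for Privacy Evaluation

Pooled continuous scores can show that a release is risky, by Theorems 1 and 3. They cannot show that it is safe, by Theorem 5.

In particular, the divergences estimated in [1] are lower bounds on the limiting PSE. Comparing two such divergences, or two DET curves, does not by itself order the two identification risks. This does not mean that the ordering reported in [1] is wrong, but confirming it requires scores that have not been pooled.

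The rate predicted from independent scores is also not a lower bound. Consider binary scores with $\mathrm{FAR}=1/n$ and $1-\mathrm{FRR}=q\ge1/n$. Independent scores give $\gamma_1\ge qA_1(1/n)\ge(1-1/e)q$. The hashing system gives $\gamma_1\le qA_1(1/(nq))+1/n\le q^2+1/n$.

## 5 Numerical Evaluation

The lower bounds apply to thresholded scores, so one point of a DET curve already gives a guarantee. Murakami and Takahashi [1] quote an FRR of about $0.15$ at an FAR of $0.01$ for the best matcher in the Face Recognition Prize Challenge 2017. Table 1 evaluates our formulas for binary scores with these error rates.

**Table 1:** Rank-one identification rates at FAR $=0.01$ and FRR $=0.15$.

| $n$ | Threshold bound (3) | Our bound (2) | Hashing system, at most | Independent scores | Maximum |
|---|---|---|---|---|---|
| 10 | 0.805 | 0.809 | 0.821 | 0.826 | 0.874 |
| 100 | 0.355 | 0.501 | 0.503 | 0.539 | 0.861 |
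| 1000 | 0 | 0.072 | 0.072 | 0.085 | 0.860 |

Any matcher with this operating point thus identifies a user among 100 at least half of the time, given the right decision rule.

## 6 Conclusion

We determined, up to explicit error terms, the identification rates and the values of the PSE that are compatible with given genuine and impostor distributions. Local hashing gives the lower end of the range, and a weighted race guarantees that level in every system. We also found the limit of the PSE for dependent scores.

Two questions remain open. What is the exact minimum of the PSE when $\eta>0$? Which additional statistics of the scores would give a useful upper bound on the risk?

## A Proofs of Statements in Section 3

**Proof of Lemma 1 (The functions $A_k$ and $L$).** Let $z\le1$. Activate each of $n-1$ competitors independently with probability $z$. Give the active competitors and one distinguished user independent uniform times. Conditioning on the distinguished user's time shows that she is among the first $k$ with probability $A_k(z)$. Conditioning on the number $B$ of active competitors gives $\mathbb E[1\wedge\frac k{1+B}]$.

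Next, $\mathbb Ee^{-tB}=(1-z(1-e^{-t}))^{n-1}$. Frullani's integral gives
$$L(z)=\mathbb E\int_0^\infty\big(e^{-t}-e^{-(1+B)t}\big)\frac{dt}{t}=\mathbb E\ln(1+B).$$
This proves part 1.

For $z\ge1$, the substitution $v=uz$ gives $A_k(z)=A_k(1)/z=k/(nz)$. For $0<z\le1$, size biasing gives
$$nzA_k(z)=\mathbb E[k\wedge\mathrm{Bin}(n,z)]\ge k\big(1-(1-z)^2\big).$$
The inequality follows by taking $k$ disjoint pairs of trials and counting the pairs that contain a success. Thus $A_k(z)\ge\frac kn(2-z)$ on $[0,1]$, with equality at $1$.

It follows that the greatest convex minorant on $[0,1]$ has left slope at most $-k/n$ at $1$. Extending it by $k/(nz)$ therefore gives a convex function, which must be $\check A_k$. This proves part 3 and the first claim of part 2. All slopes of $\check A_k$ are negative. The slope at $0$ is finite because $A_k(z)\ge1-(n-1)z$.

The integrand of $L$ is concave and nondecreasing in $z$. For any $z<z'$, it is strictly larger at $z'$ when $t$ is small. Part 1 gives $L'(0)=(n-1)\ln2$. This completes part 4.

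Finally, let $z\ge1$. Substituting $u=1-e^{-t}$ and using $t\ge u$, we obtain
$$L(z)-L(1)\le\int_0^1\big[(1-u)^{n-1}-(1-zu)_+^{n-1}\big]\frac{du}{u}=\ln z,$$
again by Frullani's integral. Since $L(1)=\ln n$, part 2 follows. ∎

## B Proofs of Statements in Section 4

For a weight function $w$, put $M=\int w\,d\Theta$. Then $\mathbb EM=\int w\,df_I$, as Lemma 2 requires.

**Proof of Theorem 1 (Smallest identification rate).** Condition on $(U,Y,R_U)$ and on $V_U=u$. The impostors arrive before $U$ independently, each with probability
$$\int\Big(1\wedge\frac{u\,w(s)}{w(G)}\Big)\Theta(ds)\le1\wedge\frac{uM}{w(G)}.$$
Integrating over $u$, the race lists $U$ with conditional probability at least $A_k(M/w(G))\ge\check A_k(M/w(G))$. Lemma 2 with $\Phi=\check A_k$ proves part 1.

For part 2, let $z=\lambda_G\wedge1$. If $\check A_k(z)=A_k(z)$, set $\xi=z$. Otherwise, by Lemma 1(3), $z$ lies in a subinterval of $[0,1]$ on which $\check A_k$ is affine and at whose endpoints it equals $A_k$. Let $\xi$ be a random endpoint with mean $z$.

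By Proposition 1, an optimal list succeeds with probability $\mathbb EA_k(\xi)=\mathbb E\check A_k(\lambda_G\wedge1)$. By Lemma 1(2), this exceeds $\mathbb E\check A_k(\lambda_G)$ by
$$\frac kn\,\mathbb E\big[(1-1/\lambda_G)\,\mathbf 1[\lambda_G>1]\big].$$
The expectation is at most $\eta$. It is also at most $1/4$, because $1-1/z\le z/4$ and $\mathbb E\lambda_G\le1$. ∎

**Proof of Theorem 2 (Adversary with the underlying data).** Proposition 1 shows that the value is attained. For the lower bound, condition on $Y$. Let $\nu$ be the law of $R$. Write the conditional law of $R_U$ as $\ell\nu$ plus a singular part of mass $\sigma$, and put $\ell=\infty$ on a $\nu$-null set carrying that part.

Choosing a user with the largest $\ell(R_i)$ succeeds with probability
$$\sigma+\frac1n\,\mathbb E_{\nu^n}\max_i\ell(R_i)=\sigma+\int_0^\infty\psi\big(\nu(\ell>t)\big)\,dt,$$
where $\psi(v)=vA_1(v)=(1-(1-v)^n)/n$ is concave. We claim that
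$$\int_0^\infty\psi\big(\nu(\ell>t)\big)\,dt\ge\mathbb E_\nu\big[\ell\,A_1(\ell^{-1}\wedge1)\big].\tag{7}$$

The left side is concave in the law of $\ell$, and the right side is linear. A law on $[0,\infty)$ with mean at most one is a mixture of point masses in $[0,1]$ and two-point laws with mean one. Indeed, the mass above $1$ can be balanced with mass below $1$, and the remaining mass is left as point masses. It suffices to check (7) for these two kinds of laws.

For a point mass at $a\le1$, both sides equal $a/n$. Now take values $a<1<b$ with mean one, and let $v$ be the probability of $b$. Then $v\le1/b$ and $(b-a)(1-v)=b-1$. Using $A_1(v)=\frac1n\sum_{j=0}^{n-1}(1-v)^j$, the left side of (7) minus the right side equals
$$v\Big[(b-a)\big(A_1(v)-\tfrac1n\big)-b\big(A_1(\tfrac1b)-\tfrac1n\big)\Big]=\frac{v(b-1)}n\sum_{j=0}^{n-2}\Big[(1-v)^j-\big(1-\tfrac1b\big)^j\Big]\ge0.$$

Hence the overall success probability is at least $\mathbb EA_1(\lambda^*\wedge1)$, where $\lambda^*=1/\ell(R_U)$. For every Borel set $C$,
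$$\mathbb E\big[\lambda^*\mathbf 1[G\in C]\big]\le\Pr(S'\in C)=f_I(C).$$
Therefore $\mathbb E[\lambda^*\mid G]\le\lambda_G$. The function $z\mapsto A_1(z\wedge1)$ is convex and nonincreasing, so Jensen's inequality completes the proof. ∎

**Proof of Theorem 3 (Smallest PSE).** Take the weights of Lemma 2 for $\Phi=-L$, and apply Lemma 3 to $w_i=w(S_i)$. The numbers $c_i$ are functions of $\mathbf S$ satisfying (4), and $w_U>0$ almost surely. Gibbs' inequality gives $H(U\mid\mathbf S)\le\mathbb Ec_U$.

By conditional independence and convexity of the positive part,
$$\mathbb E[P_U(t)\mid U,Y,R_U]\ge e^{-t}\Big(1-\frac{M}{w(G)}(1-e^{-t})\Big)_+^{n-1}.\tag{8}$$
Integrating and applying Lemma 2, we obtain
$$H(U\mid\mathbf S)\le\mathbb EL\big(M/w(G)\big)\le\mathbb EL(\lambda_G).$$
This proves (6).

In the hashing system, Proposition 1 gives $H(U\mid\mathbf S)\ge\mathbb EL(\lambda_G\wedge1)$. By Lemma 1(2), the excess over (6) is at most $\mathbb E[\ln\lambda_G\,\mathbf 1[\lambda_G>1]]$. This is zero if $\eta=0$. Otherwise $\mathbb E[\lambda_G\mid\lambda_G>1]\le1/\eta$, and Jensen's inequality bounds it by $\eta\ln(1/\eta)$. ∎

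**Proof of Theorem 4 (Higher orders).** The function $K_\rho$ is convex and strictly decreasing. For $z\le1$, the Gamma integral gives $K_\rho(z)=\mathbb E(1+\mathrm{Bin}(n-1,z))^{-\rho}$, so its derivative at $0$ is finite. Take the weights of Lemma 2 for $\Phi=K_\rho$.

Let $r_i$ be the $i$-th summand in (5), with $r_i=0$ if $w_i=0$. Since $\sum_ir_i\le1$, Hölder's inequality gives $\mathbb E\|\pi_{\mathbf S}\|_\alpha\ge\mathbb E[r_U^\rho]$. By (8) and Lemma 2,
$$\mathbb E[r_U^\rho]\ge\mathbb EK_\rho\big(M/w(G)\big)\ge\mathbb EK_\rho(\lambda_G).$$

A uniform probability vector on $m$ points has $\alpha$-norm $m^{-\rho}$. In the hashing system, Proposition 1 and convexity of the norm therefore give $\mathbb E\|\pi_{\mathbf S}\|_\alpha\le\mathbb EK_\rho(\lambda_G\wedge1)$. This yields equality when $\eta=0$. ∎

**Proof of Theorem 5 (Largest risk).** Let $N$ be the number of impostors whose score equals $G$. The law of $(U,\mathbf S)$ is invariant under relabeling the users, so users with equal scores have equal posterior probabilities. Hence
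$$\gamma_1\le\mathbb E\frac1{1+N},\qquad H(U\mid\mathbf S)\ge\mathbb E\ln(1+N).\tag{9}$$
For $0\le N\le n-1$, comparison with chords gives $1/(1+N)\le1-N/n$ and $\ln(1+N)\ge N\ln n/(n-1)$. Also, $\mathbb EN=(n-1)\Pr(S'=G)\ge(n-1)\omega$. Both upper bounds follow.

To attain them, we construct $G\sim f_G$ and $Z\sim f_I$ with $\Pr(G=Z)=\omega$. Let $s^*$ be a median of $(f_G+f_I)/2$. If $\omega>0$, this is the atom defining $\omega$. Put mass $\omega$ on $(s^*,s^*)$. The remaining marginals each have mass $1-\omega$, and their sum gives mass at most $1-\omega$ to each of
$$(-\infty,s^*),\qquad\{s^*\},\qquad(s^*,\infty).$$
This is Hall's condition for coupling them so that $G$ and $Z$ lie in different blocks.

Let $R$ be independent and uniform on $[0,1]$, and let $Y=(R,G,Z)$. Set $\mathcal F(Y,r)=G$ if $r=R$, and $\mathcal F(Y,r)=Z$ otherwise. If $G\ne Z$, the single exceptional score reveals $U$, because $n\ge3$. If $G=Z$, the posterior is uniform. Both bounds are attained.

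Finally, two systems can be mixed by storing both kinds of auxiliary information and letting a coin included in $Y$ select the system. This preserves $(f_G,f_I)$. Both risk measures are continuous in the bias of the coin, so their ranges are intervals. ∎

**Proof of Theorem 6 (Limit of the PSE).** Lemma 1 gives $L(z)\le\ln(1+(n-1)z)$ for $z\le1$ and $L(z)\le\ln(nz)$ for $z\ge1$. Thus $\ln n-L(z)\ge-z$, and its lower limit as $n\to\infty$ is at least $-\ln z$. By (6) and Fatou's lemma,
$$\liminf_{n\to\infty}I(U;\mathbf S)\ge\mathbb E[-\ln\lambda_G]=D(f_G\|f_I).\tag{10}$$
The proof of (6) does not use that scores are real. Applying (10) to the scores $(\Theta,S_i)$ therefore gives
$$\liminf_{n\to\infty}I(U;\mathbf S,\Theta)\ge D(P\|Q).\tag{11}$$

Write $(U_m,\mathbf S_m)$ for the experiment with $m\le n$ users. In the experiment with $n$ users, let $T$ consist of $U_n$ and $m-1$ uniformly chosen others. Then
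$$I(U_n;\mathbf S_n)=I(U_n,T;\mathbf S_n)\ge I(U_n;\mathbf S_n\mid T)=I(U_m;\mathbf S_m,Z_1,\dots,Z_{n-m}),$$
where the $Z_j$ are further independent samples from $\Theta$. This proves monotonicity.

The infinite sequence $(Z_j)$ determines $\Theta$ almost surely. Martingale convergence of the posterior of $U_m$ gives $\lim_nI(U_n;\mathbf S_n)\ge I(U_m;\mathbf S_m,\Theta)$. Letting $m\to\infty$ and using (11), the limit is at least $D(P\|Q)$.

For the reverse inequality, consider the reference law under which all $n$ scores are independent samples from $\Theta$. For each $i$, the law of $(\Theta,\mathbf S)$ given $U=i$ has divergence $D(P\|Q)$ from this reference. Hence $I(U;\mathbf S)\le I(U;\mathbf S,\Theta)\le D(P\|Q)$.

The equality condition follows from the chain rule for $D(P\|Q)$, conditioning on the score. ∎

**Proof of Proposition 2 (Best score rule).** Let $\Phi(z)=(1-z)_+^{n-1}$ and $w(s)=-\Phi'(\lambda(s))$, using right derivatives, with $w=0$ where $\lambda\ge1$. The function $w$ is nondecreasing, so $w(G)\,\Theta([G,\infty))\le M$. Given $(U,Y,R_U)$, the rule succeeds with probability at least
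$$\Phi\big(\Theta([G,\infty))\big)\ge\Phi(\lambda_G)-w(G)\big(\Theta([G,\infty))-\lambda_G\big)\ge\Phi(\lambda_G)-M+w(G)\lambda_G.$$
Taking expectations proves the lower bound. If $\mu=0$, this bound is $1$ and we are done.

Otherwise, $\mu$ is a nonzero measure without atoms. Shifting its quantiles cyclically by mass $\delta$ gives a $\mu$-preserving map $T_\delta$ with $T_\delta(s)>s$ outside a set of $\mu$-measure $\delta$. Modify the hashing system by including $R$ in $Y$ and assigning the score $T_\delta(G)$ to points of $J\setminus\{R\}$. Both score distributions are unchanged.

When $T_\delta(G)>G$, the rule fails if any impostor lies in $J$. Its success probability is therefore at most
$$\mathbb E(1-\lambda_G)_+^{n-1}+\Pr\big(\lambda_G>0,\ T_\delta(G)\le G\big).$$
On $\{\lambda>0\}$, the measure $f_G$ is absolutely continuous with respect to $\mu$. The last term thus tends to zero with $\delta$. ∎

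**Proof of Proposition 3 (Fixed user set).** Here take $M=\frac1{n-1}\sum_{j\ne U}w(S_j)$, which again has mean $\int w\,df_I$. The probabilities $r_i=w(S_i)/\sum_jw(S_j)$ satisfy
$$r_U=\frac1{1+(n-1)M/w(G)}.$$
We have $\gamma_1\ge\mathbb Er_U$ and $H(U\mid\mathbf S)\le-\mathbb E\ln r_U$. Lemma 2 gives the two lower bounds, with $\Phi(z)=1/(1+(n-1)z)$ and $\Phi(z)=-\ln(1+(n-1)z)$, respectively.

For the construction, draw $G$ and $Z$ as in Definition 1. Round $(n-1)(\lambda_G\wedge1)$ randomly to an adjacent integer $N$, preserving its conditional mean. Give the score $G$ to $U$ and to $N$ uniformly chosen other users, and give $Z$ to the rest. The pooled distributions are $f_G$ and $f_I$, and (9) holds with this $N$ by the same symmetry.

The linear interpolation of $1/t$ at the positive integers is at most $9/(8t)$. That of $\ln t$ is at least $\ln t-0.06$. In both cases the worst interval is $[1,2]$. Replacing $\lambda_G$ by $\lambda_G\wedge1$ changes $a$ by at most $1/(4n)$ and $b$ by at most $\eta\ln(1/\eta)$, as in the proofs of Theorems 1 and 3. If $(n-1)\lambda_G\in\{0,\dots,n-1\}$, neither rounding nor truncation occurs, so both bounds are attained. ∎
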